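# Accuracy of Polynomial-Time Residual Error Bounds for Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

We study how close a residual error bound can come to the best possible one when its coefficients are computed from the matrix in polynomial time. The matrices have order $n$ and are suitably normalised, and the negative statements assume P ≠ NP. For diagonally dominant matrices, a new bound is within a factor 2 of the best one in the maximum norm, and the factor 1.008 is unattainable. For symmetric positive definite matrices, the attainable factor in the $p$-norm is of order $n^{|1/2-1/p|}$, and the exponent cannot be lowered. Componentwise, no factor $2^{n^k}$ is attainable for this class. For H-matrices with a fixed dominance margin, the comparison matrix is accurate within $2^{O(n)}$, and no method attains $2^{n^{1-\varepsilon}}$, either in norm or componentwise.

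*Keywords:* error bound, linear complementarity problem, H-matrix, hardness of approximation

## 1. Introduction

For $M\in\Re^{n\times n}$ and $q\in\Re^n$, the linear complementarity problem $LCP(M,q)$ asks for a vector $x^*$ with

$$x^*\geqslant0,\qquad Mx^*+q\geqslant0,\qquad (x^*)^T(Mx^*+q)=0.$$

Throughout, $M$ is a P-matrix, that is, its principal minors are positive. There is then exactly one solution for every $q$, see Cottle, Pang & Stone (1992). The error of an approximation $\hat x$ is usually estimated through the residual $r=\min(\hat x,M\hat x+q)$, in norm or componentwise:

$$\|\hat x-x^*\|_p\leqslant b\,\|r\|_p,\qquad |\hat x-x^*|\leqslant G\,|r|. \tag{1.1}$$

We denote by $\beta_p(M)$ the smallest number $b$, and by $K(M)$ the entrywise smallest matrix $G$, for which these inequalities hold for all $q,\hat x\in\Re^n$.

Bounds of the first kind were given by Mathias & Pang (1990) and improved by Chen & Xiang (2006). Suppose that $M$ is an H-matrix with positive diagonal part $D$ and comparison matrix $\bar M$. Chen and Xiang obtained $b=\|\bar M^{-1}\max(D,I)\|_p$. For $\hat x\geqslant0$, Wang & Yuan (2011) sharpened this to two componentwise bounds

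$$|\hat x-x^*|\leqslant\varphi(\hat x)\leqslant\varphi_H(\hat x)\leqslant\bar M^{-1}\max(D,I)\,|r|. \tag{1.2}$$

They left open how $\varphi$ compares with the general P-matrix bound of Chen and Xiang, which is $\beta_p(M)\|r\|_p$. They also left open the case in which the feasible set defining $\varphi$ is empty, as it can be outside the class of H-matrices. Many other estimates of $\beta_\infty$ exist for H-matrices and their subclasses, for example those of García-Esnaola & Peña (2010, 2014).

These works mainly compare one computable bound with another. We ask how close any computable bound can come to the best one. We say that $\beta_p$ can be *estimated within* $F(n)$ on a class of matrices if a polynomial-time algorithm, given a rational matrix $M$ of the class, returns a number $b$ with

$$\beta_p(M)\leqslant b\leqslant F(n)\,\beta_p(M).$$

For $K$ the same inequalities are required entrywise.

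Multiplying $M$ and $q$ by a positive number changes $r$ but not $x^*$, so we fix the scale. An H-matrix is called *normalised* if $0<m_{ii}\leqslant1$ for all $i$. In statements about symmetric positive definite matrices, *normalised* means $\lambda_{\max}(M)\leqslant1$. For a normalised M-matrix the known bounds are exact, with $K(M)=M^{-1}$. Our main result describes the three basic classes beyond this case.

**THEOREM 1.1** Fix $\varepsilon\in(0,1)$, $\rho_0\in[0,1)$, an integer $k\geqslant1$, and $p\in[1,\infty]$ rational or infinite. Put $\gamma=|1/2-1/p|$. All matrices below are normalised, and the negative statements assume P ≠ NP.

(a) For strictly diagonally dominant matrices, $\beta_\infty$ can be estimated within $2$, but not within $1.008$.

(b) For symmetric positive definite matrices, $\beta_p$ can be estimated within $2n^\gamma$, but not within $n^{\gamma-\varepsilon}$. The matrix $K$ cannot be estimated within $2^{n^k}$.

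(c) For H-matrices with $\rho(|I-M|)\leqslant\rho_0$, both $K$ and $\beta_p$ can be estimated within $2^{O(n)}$, by means of $\bar M^{-1}$. Neither can be estimated within $2^{n^{1-\varepsilon}}$, even for triangular matrices.

The positive half of (a) comes from a new componentwise bound for all H-matrices. No such guarantee holds for (1.2), even when $n=2$.

The closest earlier hardness results concern more general problems. Zamani & Hladík (2023) showed that computing the corresponding error constant for absolute value equations is NP-hard in general. Li, Liu & You (2026) proved APX-hardness for Lipschitz constants of multi-parametric quadratic programs. Lipschitz constants of ReLU networks, which are related to triangular LCPs, were shown to be hard to compute by Virmaux & Scaman (2018) and hard to approximate by Jordan & Dimakis (2020). Khachiyan (1995) and Tunçel (1999) proved exponential inapproximability for condition measures defined by all bases of a rectangular matrix. We know of no earlier matching upper and lower bounds for the classes in Theorem 1.1.

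We use the following notation. Inequalities, absolute values, "max" and "min" are entrywise. The vector of ones is $\mathbf 1$, the unit vectors are $e_i$, and $\rho(\cdot)$ is the spectral radius. The comparison matrix $\bar M$ has entries $|m_{ii}|$ on the diagonal and $-|m_{ij}|$ elsewhere. We call $M$ an H-matrix if $\bar M^{-1}\geqslant0$, and we always assume that its diagonal is positive, so that it is a P-matrix. Diagonal dominance refers to rows.

We put $B=I-M$. For $\alpha\subseteq\{1,\dots,n\}$ with complement $\bar\alpha$, let $D_\alpha=diag(d_i)$, where $d_i=1$ on $\alpha$ and $d_i=0$ elsewhere. Define $J_\alpha=I-D_\alpha B$. Then

$$J_\alpha^{-1}=\begin{bmatrix}M_{\alpha\alpha}^{-1}&-M_{\alpha\alpha}^{-1}M_{\alpha\bar\alpha}\\0&I\end{bmatrix}. \tag{1.3}$$

## 2. Error Bounds

We first identify the best constants. The lemma is essentially known, see Chen & Xiang (2006) and Zamani & Hladík (2023).

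**LEMMA 2.1** Let $M$ be a P-matrix. The error $\hat x-x^*$ lies in the convex hull of the vectors $J_\alpha^{-1}r$. Conversely, for any $\alpha$ and $r$ there are $q$ and $\hat x$ with residual $r$ and error $J_\alpha^{-1}r$. Hence

$$\beta_p(M)=\max_\alpha\|J_\alpha^{-1}\|_p,\qquad K(M)=\max_\alpha|J_\alpha^{-1}|. \tag{2.1}$$

*Proof.* The number $\min(a,b)-\min(a',b')$ lies between $a-a'$ and $b-b'$. So $r=(I-\Delta B)(\hat x-x^*)$ for a diagonal matrix $\Delta$ with entries in $[0,1]$.

The determinant and the adjugate of $I-\Delta B$ are affine in each entry of $\Delta$. The determinant is positive at the vertices of the cube, and therefore everywhere on it. Thus, as a function of one entry, the inverse is a convex combination of its values at $0$ and $1$. Treating the entries in turn proves the first claim.

For the converse, take $x^*=TD_\alpha\mathbf 1$, $q=T(I-D_\alpha)\mathbf 1-Mx^*$ and $\hat x=x^*+J_\alpha^{-1}r$. For large $T$ the residual equals $J_\alpha(\hat x-x^*)=r$. Now (2.1) follows, with $r=e_j$ used for the second formula. □

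Let $M$ be an H-matrix and $y\geqslant0$. The set $\{v:v\geqslant y,\ \bar Mv\geqslant0\}$ contains a multiple of $\bar M^{-1}\mathbf 1$. Since $\bar M$ is a Z-matrix, this set has a least element $R(y)$, which can be found by solving at most $n$ linear systems (Cottle, Pang & Stone, 1992). Bounding the error by a least element is the idea of Wang & Yuan (2011). We apply it after one solve with $M$ itself, which retains cancellation that $\bar M$ discards.

**THEOREM 2.1** Let $M$ be an H-matrix, let $q,\hat x\in\Re^n$, and put $z=M^{-1}r$. Then $|\hat x-z-x^*|\leqslant R(|r-z|)$, and consequently

$$|\hat x-x^*|\leqslant\psi(\hat x):=|z|+R(|r-z|). \tag{2.2}$$

If $M$ is normalised, then

$$\psi(\hat x)\leqslant2v\qquad\text{for every } v\geqslant|z| \text{ with } \bar Mv\geqslant0. \tag{2.3}$$

*Proof.* Fix $\alpha$, and put $y=J_\alpha^{-1}r-z$ and $u=R(|r-z|)-|y|$. On $\bar\alpha$ we have $y=r-z$, so $u_{\bar\alpha}\geqslant0$. On $\alpha$ we have $My=0$, so $(\bar M|y|)_\alpha\leqslant0$ and $(\bar Mu)_\alpha\geqslant0$. It follows that

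$$\bar M_{\alpha\alpha}u_\alpha\geqslant-\bar M_{\alpha\bar\alpha}u_{\bar\alpha}\geqslant0.$$

As $\bar M_{\alpha\alpha}^{-1}\geqslant0$, we get $u\geqslant0$. Lemma 2.1 gives the first claim.

If $M$ is normalised, then $\bar M=I-|B|$. For $v$ as in (2.3) we have $|r-z|=|Bz|\leqslant|B|v\leqslant v$. Hence $R(|r-z|)\leqslant v$, which proves (2.3). □

**REMARK 2.1** By Lemma 2.1, $z$ is the exact error of some problem with matrix $M$ and residual $r$. So every bound that depends only on $M$ and $r$ is at least $|z|$. For normalised $M$, the bound $\psi$ is therefore within a factor 2 of the best such bound in every norm $\max_i|x_i|/w_i$ with $w>0$ and $\bar Mw\geqslant0$.

**COROLLARY 2.1** If $M$ is normalised and strictly diagonally dominant, then

$$\|\hat x-x^*\|_\infty\leqslant2\|M^{-1}r\|_\infty,\qquad \|M^{-1}\|_\infty\leqslant\beta_\infty(M)\leqslant2\|M^{-1}\|_\infty .$$

Without normalisation we have $\beta_\infty(M)\leqslant1+2\|M^{-1}\|_\infty\leqslant3\beta_\infty(M)$.

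*Proof.* Here $\bar M\mathbf 1\geqslant0$. Take $v=\|z\|_\infty\mathbf 1$ in (2.3). Without normalisation, use $R(|r-z|)\leqslant\|r-z\|_\infty\mathbf 1$ in (2.2). The lower estimates hold because $M^{-1}$ and $I$ are among the matrices $J_\alpha^{-1}$. □

Next we bound the loss caused by the comparison matrix in each entry separately.

**THEOREM 2.2** Let $M$ be a normalised H-matrix and put $\rho=\rho(|B|)<1$. Then

$$K(M)\leqslant\bar M^{-1}\leqslant\Big(\frac{50}{1-\rho}\Big)^nK(M). \tag{2.4}$$

*Proof.* Write $G=\bar M^{-1}=\sum_{l\geqslant0}|B|^l$. The first inequality follows from $J_\alpha^{-1}=\sum_l(D_\alpha B)^l$. Since $(|B|^l)_{jj}\leqslant\rho^l$, we have $G_{jj}\leqslant1/(1-\rho)$, whereas $K_{jj}\geqslant1$.

It remains to treat $i\neq j$ with $G_{ij}>0$. The *weight* of a path is the product of the numbers $|B_{ab}|$ along it.

Firstly, we find a heavy path from $i$ to $j$. Let $S=\{a:G_{aj}>0\}$. For $a\in S\setminus\{j\}$, the numbers $\pi_{ab}=|B_{ab}|G_{bj}/G_{aj}$, $b\in S$, sum to one. For nonempty $U\subseteq S\setminus\{j\}$, the matrix $(\pi_{ab})_{a,b\in U}$ is similar to $|B|_{UU}$, so one of its row sums is at most $\rho$. We can therefore list $S$ as $a_0=j,a_1,a_2,\dots$ in such a way that

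$$\sum_{l<h}\pi_{a_ha_l}\geqslant1-\rho\qquad(h\geqslant1).$$

For each $h\geqslant1$, some $l<h$ then satisfies $\pi_{a_ha_l}\geqslant(1-\rho)2^{-(h-l)}$. Following such steps from $i$ gives a simple path to $j$ on which the product of the $\pi_{ab}$ is at least $((1-\rho)/2)^{n-1}$. This product equals $wG_{jj}/G_{ij}$, where $w$ is the weight of the path. Hence

$$G_{ij}\leqslant\Big(\frac2{1-\rho}\Big)^nw. \tag{2.5}$$

Secondly, we find a principal submatrix in which a heavy path cannot be cancelled. Among the simple paths $i=i_0,\dots,i_m=j$, of any length $m$, choose one that maximises $25^{-m}$ times the weight. Let $\alpha$ be its vertex set, and let $w_a$ be the weight of its first $a$ steps, with $w_0=1$. Then $25^{-m}w_m\geqslant25^{-n}w$.

Define $M'_{ab}=w_aM_{i_ai_b}/w_b$ for $0\leqslant a,b\leqslant m$. Its entries satisfy

$$|M'_{a,a+1}|=1,\qquad |M'_{ab}|\leqslant25^{-(b-a-1)}\ \ (b>a+1),\qquad |M'_{ab}|\leqslant1\ \ (b\leqslant a).$$

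The second relation holds because the shortcut from $i_a$ to $i_b$ does not give a better path. For $b<a$, the third holds because $|M'_{ab}|$ is the weight of a cycle and $\rho<1$. For $b=a$ it is the normalisation.

Consider the matrix with entries $5^{b-a}M'_{a,b+1}$, $0\leqslant a,b<m$. Its diagonal entries are $\pm1$, and the others have modulus at most $5^{-|a-b|}$. By Gershgorin's theorem, its determinant has modulus at least $2^{-m}$. This determinant is the minor of $M'$ without row $m$ and column $0$. Moreover, $\det M'=\det(I-B_{\alpha\alpha})\leqslant2^{m+1}$. Cramer's rule yields

$$K_{ij}\geqslant|(M_{\alpha\alpha}^{-1})_{ij}|=w_m|(M'^{-1})_{0m}|\geqslant2^{-2m-1}w_m\geqslant25^{-m}w_m\geqslant25^{-n}w.$$

Together with (2.5), this proves (2.4). □

Since $K_{ij}\leqslant\beta_p$, the number $n\max_{i,j}(\bar M^{-1})_{ij}$ estimates $\beta_p$ within $n(50/(1-\rho))^n$. This gives the positive half of Theorem 1.1(c).

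The positive half of (b) is the standard eigenvalue estimate, cf. Chen & Xiang (2007). Let $M$ be symmetric positive definite and normalised. Then $\|D_\alpha B\|_2\leqslant1-\lambda_{\min}$, so $\|J_\alpha^{-1}\|_2\leqslant1/\lambda_{\min}$. Every matrix satisfies $\rho(X)\leqslant\|X\|_p\leqslant n^\gamma\|X\|_2$. Therefore

$$1/\lambda_{\min}\leqslant\beta_p(M)\leqslant n^\gamma/\lambda_{\min}, \tag{2.6}$$

and the right-hand side can be computed within a factor 2 in polynomial time.

## 3. Limits of Accuracy

We use two published results.

- Let $\omega$ be the largest fraction of the edges of a loopless multigraph that lie in one cut, so that $1/2\leqslant\omega\leqslant1$. For every constant $1\leqslant F<17/16$, it is NP-hard to compute a number in $[\omega,F\omega]$ (Håstad, 2001).
- It is NP-complete to decide whether given three-element subsets of a set contain an exact cover of that set (Garey & Johnson, 1979).

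All our lower estimates of $\beta_p$ have the same form. A *witness* is a set $\alpha$ together with a vector $f\geqslant0$ supported in $\alpha$, such that $\|f\|_p=1$ and $x=J_\alpha^{-1}f\geqslant0$. Its *value* $\|x\|_p$ is at most $\beta_p(M)$.

For H-matrices we use the encoding of cuts by a signed incidence matrix, as in Alon & Naor (2006). Take a loopless multigraph with $m\geqslant1$ edges and no isolated vertex, and orient each edge in both ways. A *link* from an index $s$ to an index $t$ has one new index for each vertex $v$ and one for each of the $2m$ arcs $a=(v,v')$. It contributes the following entries to a matrix $C$:

$$c_{sa}=\frac1{2m},\qquad c_{av}=\frac12,\qquad c_{av'}=-\frac12,\qquad c_{vt}=1.$$

Each of these rows has absolute sum one. In $D_\alpha C$, the paths through the link from $s$ to $t$ have total signed weight $d_sT_\alpha$, where

$$T_\alpha=\frac1{4m}\sum_{a=(v,v')}d_a(d_v-d_{v'}),\qquad |T_\alpha|\leqslant\frac\omega4. \tag{3.1}$$

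Indeed, the terms of either sign correspond to distinct edges of one cut. We get $T_\alpha=\omega/4$ by including in $\alpha$ exactly one side of a maximum cut and the arcs leaving that side. We call this the *optimal choice*. With it, the link contributes no negative entry to $C_{\alpha\alpha}$.

**THEOREM 3.1** Unless P = NP, $\beta_\infty$ cannot be estimated within $1.008$ for strictly diagonally dominant matrices with unit diagonal.

*Proof.* Take one link from $s$ to $t$. Close it by a directed path of $W\geqslant2$ indices that begins with $t$, ends with $s$, and has entries $1$. Put $\theta=1-W^{-2}$ and $M=I-\theta C$.

Let $\|r\|_\infty\leqslant1$ and $u=J_\alpha^{-1}r$, so that $u=r+\theta D_\alpha Cu$. By (3.1), $|u_s|\leqslant3+\omega|u_t|/4$. Every component on the path, including $u_t$, thus has modulus at most $W+2+\omega|u_t|/4$. The components inside the link have modulus at most $2+|u_t|$. It follows that

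$$\beta_\infty(M)\leqslant\frac{4(W+4)}{4-\omega}.$$

Now let $\alpha$ consist of the path and the optimal choice, and let $f$ be the indicator vector of the path. This is a witness, and

$$x_t=\sum_{l=0}^{W-1}\theta^l+\theta^{W+2}\,\frac\omega4\,x_t .$$

So both its value and $\beta_\infty(M)$ equal $(1+O(1/W))\,4W/(4-\omega)$, uniformly in the graph.

Fix $\delta$ with $0.008<\delta<1/112$, and fix $W$ large enough. An estimate within $1.008$ then gives a number $b$ between $4/(4-\omega)$ and $4(1+\delta)/(4-\omega)$. Hence

$$\omega\leqslant4-4/b\leqslant\omega+\delta(4-\omega)\leqslant(1+7\delta)\omega .$$

Since $1+7\delta<17/16$, this implies P = NP. □

**THEOREM 3.2** Let $0<\varepsilon<1$. Unless P = NP, neither $\beta_p$ nor $K$ can be estimated within $2^{n^{1-\varepsilon}}$ for triangular matrices with unit diagonal. For $K$ this remains true under the restriction $\|I-M\|_\infty\leqslant1/2$.

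*Proof.* Put $h=m^{\lceil1/\varepsilon\rceil}$, and join indices $t_0,\dots,t_h$ by $h$ consecutive links. Then $n\leqslant6mh\leqslant6h^{1+\varepsilon}$, and $M=I-\theta C$ is triangular.

An entry of $J_\alpha^{-1}=\sum_l\theta^l(D_\alpha C)^l$ is a sum over paths. This sum factorises at each intermediate index $t_g$. By (3.1),

$$K(M)_{t_0t_h}=(\theta^3\omega/4)^h. \tag{3.2}$$

For $K$ we take $\theta=1/2$. For $\beta_p$ we take $\theta=2$. In the latter case a complete link contributes a factor of modulus at most $2\omega$, and $2\omega\geqslant1$. There are at most two incomplete links, each with at most two steps and hence a factor at most $4$. So all entries of $J_\alpha^{-1}$ have modulus at most $16(2\omega)^h$.

Taking all the $t_g$, the optimal choice in every link, and $f=e_{t_h}$ gives a witness of value at least $(2\omega)^h$. Thus

$$(2\omega)^h\leqslant\beta_p(M)\leqslant16n(2\omega)^h. \tag{3.3}$$

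By (3.2) or (3.3), an estimate within $2^{n^{1-\varepsilon}}$ determines $\omega$ within the factor $(16n\,2^{n^{1-\varepsilon}})^{1/h}$. Since $n^{1-\varepsilon}\leqslant6h^{1-\varepsilon^2}$, this factor tends to $1$ as $m\to\infty$. Graphs of bounded size can be treated directly, so P = NP. □

For symmetric positive definite matrices a different construction is needed, because influence travels in both directions and every principal inverse has 2-norm at most $1/\lambda_{\min}$. We build a chain of couplings, and view the passage to a principal submatrix as clamping some coordinates at zero. Clamps that encode an exact cover make the whole chain move as one piece. If there is no exact cover, then under any clamping each coupling either slips or jams.

**THEOREM 3.3** Suppose that P ≠ NP, and let $\varepsilon>0$ and $k\geqslant1$. For normalised symmetric positive definite matrices, $\beta_p$ cannot be estimated within $n^{\gamma-\varepsilon}$. This remains true when the condition number is bounded by a suitable fixed polynomial in $n$. Without this restriction, $K$ cannot be estimated within $2^{n^k}$.

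*Proof.* Let $S_1,\dots,S_m$ be three-element subsets of a set $E$ with $3c$ elements, where we may assume $1\leqslant c\leqslant m$. We use an integer $\ell\geqslant2$ and a rational number $\tau$, both chosen at the end, and put

$$L=\ell^2,\qquad n=2+L(2m+1),\qquad 0<\tau\leqslant1/n,\qquad \mu=\tau^{12}.$$

Note that $14\leqslant n\leqslant4mL$.

The coordinates of $u\in\Re^n$ form blocks $V_0,\dots,V_L$. The block $V_0$ consists of $y$ and $t_0$. For $g\geqslant1$, the block $V_g$ consists of $t_g$ and of $m$ pairs $a_\nu,b_\nu$, whose dependence on $g$ is not shown. We use the same symbol for a coordinate and for its value in $u$. Define $Q_0(u)=(y-\ell t_0)^2$ and

$$\begin{aligned}Q_g(u)={}&\tau^{-16}\sum_\nu(a_\nu+b_\nu-t_g)^2+\sum_{e\in E}\Big(\sum_{\nu:\,e\in S_\nu}a_\nu-t_g\Big)^2\\&+\tau^4\Big(t_{g-1}-t_g-\tau^{-8}\Big(\sum_\nu a_\nu-ct_g\Big)\Big)^2 .\end{aligned}$$

We write $Q_g(\cdot,\cdot)$ for the associated bilinear forms, and $Q=\sum_{g=0}^LQ_g$. Let $A$ be the symmetric matrix with $u^TAu=\mu\|u\|_2^2+Q(u)$, and put

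$$\Lambda=\operatorname{trace}A,\qquad M=A/\Lambda,\qquad \kappa=\Lambda/\mu\geqslant\tau^{-12}.$$

Then $M$ is positive definite and normalised.

Let $P^\alpha$ be the matrix $\mu A_{\alpha\alpha}^{-1}$, extended by zeros. It is symmetric and $\|P^\alpha\|_2\leqslant1$. By (1.3),

$$J_\alpha^{-1}=\kappa P^\alpha+X^\alpha,$$

where $X^\alpha$ consists of the columns outside $\alpha$. The vector $X^\alpha v$ minimises $u^TAu$ subject to $u_{\bar\alpha}=v_{\bar\alpha}$. Hence $\mu\|X^\alpha v\|_2^2\leqslant\Lambda\|v\|_2^2$, and

$$\|X^\alpha\|_p\leqslant\sqrt{n\kappa}\leqslant\tau\kappa. \tag{3.4}$$

*Step 1: there is an exact cover.* Let $\chi\in\{0,1\}^m$ be its indicator vector. Define $z\in\Re^n$ by $y=\ell$, $t_g=1$ for all $g$, and $a_\nu=\chi_\nu$, $b_\nu=1-\chi_\nu$ in every block. Then $Q(z)=0$. Let $\alpha$ be the support of $z$.

Take any $u$ supported in $\alpha$, and put $\xi=Q(u)^{1/2}$. For $g\geqslant1$, the first sum in $Q_g$ shows that every coordinate in $\alpha\cap V_g$ differs from $t_g$ by at most $\tau^8\xi$. As $\sum\chi_\nu=c$, the last term gives

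$$|t_{g-1}-t_g|\leqslant(\tau^{-2}+m)\xi\leqslant2\tau^{-2}\xi .$$

Also $|y-\ell t_0|\leqslant\xi$. Therefore $\|u-t_0z\|_\infty\leqslant(2L\tau^{-2}+1)\xi\leqslant\tau^{-3}\xi$, and so $\|u-t_0z\|_2^2\leqslant\tau^{-7}Q(u)$.

Thus $z_\alpha$ is an eigenvector of $A_{\alpha\alpha}$ with eigenvalue $\mu$, and all other eigenvalues are at least $\tau^7$. Consequently,

$$\Big\|P^\alpha-\frac{zz^T}{\|z\|_2^2}\Big\|_p\leqslant\sqrt n\,\tau^5\leqslant\tau^4. \tag{3.5}$$

The vector $z$ has one entry $\ell\geqslant\sqrt{n/(4m)}$ and at least $n/2$ entries equal to $1$, and $\|z\|_2^2\leqslant2n$. With $1/p+1/p'=1$, this yields

$$\frac{\|z\|_p\|z\|_{p'}}{\|z\|_2^2}\geqslant\frac{\ell\,(n/2)^{1/2+\gamma}}{2n}\geqslant\frac{n^\gamma}{8\sqrt m}.$$

Choose $f\geqslant0$ supported in $\alpha$ with $\|f\|_p=1$ and $z^Tf=\|z\|_{p'}$. By (3.5), the entries of $P^\alpha f$ on $\alpha$ are at least $1/(2n)-\tau^4>0$. So we have a witness. Its value, and the $(y,t_L)$ entry in (3.5), give

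$$\beta_p(M)\geqslant\frac{\kappa\,n^\gamma}{9\sqrt m},\qquad K(M)_{y\,t_L}\geqslant\frac\kappa{2n}. \tag{3.6}$$

*Step 2: there is no exact cover.* We claim that, for every $\alpha$,

$$|P^\alpha_{ij}|\leqslant\tau\qquad\text{if } i\in V_h,\ j\in V_{h'},\ h'\geqslant h+2. \tag{3.7}$$

We may assume $i,j\in\alpha$. Fix $g$ with $h<g<h'$. For $l\in\alpha$, the column $u=P^\alpha e_l$ satisfies

$$v^TAu=\mu v_l\quad\text{for all } v \text{ supported in } \alpha,\qquad \|u\|_2\leqslant1,\qquad Q(u)\leqslant\mu. \tag{3.8}$$

The last inequality follows by taking $v=u$.

Suppose first that both members of some pair $a_\nu,b_\nu$ of $V_g$ belong to $\alpha$. Take $u=P^\alpha e_j$. Let $u'$ agree with $u$ on $V_0\cup\dots\cup V_{g-1}$ and vanish elsewhere. Let $s$ be the coordinate $t_{g-1}$ of $u$, so that $|s|\leqslant\|u'\|_2$. Put

$$v=u'+s\tau^8(e_{a_\nu}-e_{b_\nu}).$$

This vector is supported in $\alpha$, and $v_j=0$. The first sum and the last term of $Q_g(v)$ vanish, so $Q_g(v)=3s^2\tau^{16}$. We have $Q_l(v,u)=Q_l(u)\geqslant0$ for $l<g$, and $Q_l(v,u)=0$ for $l>g$. By (3.8) and the Cauchy–Schwarz inequality,

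$$0=v^TAu\geqslant\mu\|u'\|_2^2-\sqrt2\,\mu\tau^8|s|-\sqrt{3\mu}\,\tau^8|s| .$$

Hence $|P^\alpha_{ij}|\leqslant\|u'\|_2\leqslant\sqrt2\,\tau^8+\sqrt3\,\tau^2\leqslant\tau$.

Suppose now that every pair of $V_g$ has a member outside $\alpha$. Take $u=P^\alpha e_i$. Put $\chi_\nu=1$ if $a_\nu\in\alpha$, and $\chi_\nu=0$ otherwise. Then

$$a_\nu-\chi_\nu t_g=\chi_\nu(a_\nu+b_\nu-t_g).$$

Since $\chi$ is not an exact cover, some $e\in E$ is not covered exactly once. With sums over the $\nu$ such that $e\in S_\nu$, we have

$$\Big(\sum\chi_\nu-1\Big)t_g=\Big(\sum a_\nu-t_g\Big)-\sum\chi_\nu(a_\nu+b_\nu-t_g).$$

The factor on the left is a nonzero integer. Therefore $t_g^2\leqslant(m+1)Q_g(u)\leqslant n\mu$.

Let $v$ agree with $u$ on $V_{g+1}\cup\dots\cup V_L$ and vanish elsewhere, so that $v_i=0$. Among the variables of $Q_{g+1}$, the vectors $u$ and $v$ differ only in $t_g$, and $Q_{g+1}(e_{t_g})=\tau^4$. We have $Q_l(v,u)=0$ for $l\leqslant g$, and $Q_l(v,u)\geqslant0$ for $l\geqslant g+2$. Thus

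$$0=v^TAu\geqslant\mu\|v\|_2^2+Q_{g+1}(u)-\tau^2|t_g|\,Q_{g+1}(u)^{1/2}\geqslant\mu\|v\|_2^2-\tfrac14\tau^4t_g^2 .$$

Hence $|P^\alpha_{ji}|\leqslant\|v\|_2\leqslant\frac12\sqrt n\,\tau^2\leqslant\tau$. This proves (3.7).

In each row of $P^\alpha$, at most $3(2m+1)\leqslant9m$ entries are not covered by (3.7) and symmetry. The row has 2-norm at most one. So $\|P^\alpha\|_\infty\leqslant3\sqrt m+n\tau\leqslant4\sqrt m$. By symmetry and interpolation, the same bound holds in every $p$-norm. The matrices $P^\alpha$ and $X^\alpha$ occupy different columns, so (3.4) and (3.7) give

$$\beta_p(M)\leqslant5\sqrt m\,\kappa,\qquad K(M)_{y\,t_L}\leqslant\tau\kappa. \tag{3.9}$$

*Step 3: choice of the parameters.* The bounds (3.6) and (3.9) differ by the factor $n^\gamma/(45m)$ for $\beta_p$, and by the factor $1/(2n\tau)$ for $K$.

For $\beta_p$, take $\ell=(45m)^{\lceil1/\varepsilon\rceil}$ and $\tau=1/n$. Then $n^\varepsilon>(45m)^2$, and $n$ is polynomial in $m$. The condition number of $M$ is at most $\kappa$, which is bounded by a fixed polynomial in $n$.

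For $K$, take $\ell=2$ and $\tau=2^{-n^k}/(4n)$, where we may assume that $k$ is an integer.

In both cases $M$ is constructed in polynomial time, and an estimate within the stated factor decides whether an exact cover exists. □

Theorems 3.1–3.3 complete the proof of Theorem 1.1. The same matrices limit two related computations. One is the sensitivity of the solution. The other is the enclosure of all solutions when $q$ is known only to lie in an interval vector, the setting of Alefeld & Schäfer (2003).

**COROLLARY 3.1** The statements on $\beta_p$ in Theorems 3.1–3.3 remain true for the Lipschitz constant of the map $q\mapsto x^*(q)$ in the $p$-norm. For $p=\infty$ they also remain true for $\max_{q\in[q]}\|x^*(q)\|_\infty$, where the interval vector $[q]$ is part of the input.

*Proof.* It suffices to show that both quantities lie between the value of any witness and $\beta_p(M)$.

The map $q\mapsto x^*(q)$ is continuous and piecewise linear. Its pieces are $x_\alpha=-M_{\alpha\alpha}^{-1}q_\alpha$, $x_{\bar\alpha}=0$, and each is valid on a cone with nonempty interior. So its Lipschitz constant is $\max_\alpha\|M_{\alpha\alpha}^{-1}\|_p$, which has the required property by (1.3).

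For the second quantity, compute any $b\geqslant\beta_\infty(M)$ by Section 2. Put $T=b\|M\|_\infty$ and $[q]=[-\mathbf 1,T\mathbf 1]$. For $q\in[q]$, the residual at $\hat x=0$ has maximum norm at most one, so $\|x^*(q)\|_\infty\leqslant\beta_\infty(M)$. The vector $x$ of a witness is the solution for $q_\alpha=-f_\alpha$, $q_{\bar\alpha}=T\mathbf 1$, and this $q$ lies in $[q]$. □

## 4. Examples

The two examples are computed exactly. They show

- that (2.2) can be better than (1.2) by an arbitrarily large factor, and
- that exponential growth in (2.4) does occur.

**EXAMPLE 1** For $0<\theta<1$ let

$$M=\begin{bmatrix}1&\theta\\-\theta&1\end{bmatrix},\qquad \hat x=\begin{bmatrix}3\\3\end{bmatrix},\qquad q=\mathbf 1-M\hat x .$$

Then $r=\mathbf 1$, and the error is $z=(1-\theta,\,1+\theta)^T/(1+\theta^2)$. Since $\hat x>M\hat x+q$, both bounds of Wang and Yuan reduce to $\bar M^{-1}|r|$. Thus

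$$\varphi(\hat x)=\varphi_H(\hat x)=\frac1{1-\theta}\,\mathbf 1,$$

which is unbounded as $\theta\to1$. In contrast, (2.3) and Corollary 2.1 give $\psi(\hat x)\leqslant(1+\sqrt2)\mathbf 1$ and $\beta_\infty(M)\leqslant1+\sqrt2$.

Also $\|J_{\{1\}}^{-1}\|_\infty=1+\theta=(1+\theta^2)\|M^{-1}\|_\infty$. So the constant 2 in Corollary 2.1 cannot be reduced.

**EXAMPLE 2** In the proof of Theorem 3.2, take the graph with a single edge, any number $h$ of links, and $\theta=1/2$. Then $n=5h+1$, $\rho(|B|)=0$ and $\omega=1$. By (3.2),

$$(\bar M^{-1})_{t_0t_h}=8^{-h}=4^{(n-1)/5}K(M)_{t_0t_h}.$$

## 5. Final Remarks

We end with comments on the scope of the results and on what is not settled.

- Wang & Yuan (2011) gave an example in which $\varphi$ is better than the P-matrix bound $\beta_\infty(M)\|r\|_\infty$. Example 1 shows that it can also be worse by an arbitrarily large factor, so neither dominates. For a normalised strictly diagonally dominant matrix and $\hat x\geqslant0$, the bound $\min(\varphi,\psi)$ is never worse than $\varphi$, and its maximum norm never exceeds twice the P-matrix bound.

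- Theorem 3.3 limits what can be done outside the class of H-matrices, where $\varphi$ may not exist. Unless P = NP, no componentwise bound of the form (1.1) is both computable in polynomial time and accurate within $2^{n^k}$, even for strictly convex quadratic programs over the nonnegative orthant.

- The lower bounds are worst-case statements about coefficients valid for all $q$, or about enclosures valid for all $q$ in an interval vector. They do not apply to a method that may use one exact vector $q$ freely. For the classes considered here, such a method could solve the problem in polynomial time.

- Lower triangular matrices with unit diagonal are Nekrasov matrices. Theorem 3.2 therefore applies to that class, and to every other class containing these triangular matrices.

- We have not determined the best constant in Theorem 1.1(a), which lies between $1.008$ and $2$ if P ≠ NP. The upper bound in Theorem 1.1(c) needs the margin $1-\rho_0$. We do not know whether $K$ can be estimated for all H-matrices within a factor depending on $n$ alone.
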